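# TWO DISCOUNT FACTORS, HAMILTONIAN CYCLES, AND THE APPROXIMATION OF STATIONARY POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feinberg (2000) proved that a randomized stationary policy on a directed graph with $N$ vertices traces a Hamiltonian cycle if and only if its discounted number of returns to the initial vertex has a prescribed value for $2N-1$ discount factors. We show that any two discount factors $0<\alpha<\beta<1$ suffice, and that one does not when $N\ge3$. We also find the largest factor, valid for all $N$, by which the two values may miss their targets and still force the graph to be Hamiltonian. It equals $2^{1/5}$ for $\alpha=1/4$ and $\beta=1/2$. The proof rounds a stationary policy to a long cycle.

The same rounding gives an approximation threshold. Fix rational $\alpha<\beta$ and let $\kappa=\beta(1-\alpha)/(\alpha(1-\beta))$. In an $N$-state Markov Decision Process, a nonnegative $\alpha$-discounted cost can be minimized over stationary policies, subject to $\beta$-discounted constraints, within the factor $\kappa^N$ in polynomial time. Unless P = NP, the factor $\kappa^{N-N^\epsilon}$ cannot be achieved for any $\epsilon\in\,]0,1[$.

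*AMS subject classification.* Primary: 90C40. Secondary: 05C45, 68Q17.

*Key words.* Markov decision process, weighted discounted problem, stationary policy, Hamiltonian cycle, hardness of approximation.

**1. Introduction.** A directed graph can be viewed as a Markov Decision Process (MDP) whose states are vertices and whose actions are arcs. Filar and Krass (1994) used this view to study the Hamiltonian Cycle Problem (HCP), which asks for a simple cycle through all $N$ vertices, called a Hamiltonian Cycle (HC).

Feinberg (2000) developed a discounted version of their approach. Suppose that the process starts at vertex 1 and earns a unit reward at each visit there. With discount factor $z$, a policy that follows an HC earns $(1-z^N)^{-1}$. Theorem 4.3 of that paper states that a randomized stationary policy follows an HC if it earns this amount for $2N-1$ distinct values of $z$. Consequently, finding a feasible stationary policy in a constrained MDP with several discount factors is NP-hard. The proof counts the roots of a polynomial, so it uses exact equalities and a number of discount factors that grows with $N$.

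In this paper we remove both restrictions. For arbitrary $0<\alpha<\beta<1$ we prove the following.

(i) The two discount factors $\alpha$ and $\beta$ suffice, and the two conditions can be merged into one inequality. For $N\ge 3$, one discount factor does not suffice (Theorem 4.3 and the remarks after it).

(ii) If the two discounted numbers of returns to vertex 1 are within the factor
$$\Gamma^*=\left(\beta^{1-\alpha}/\alpha^{1-\beta}\right)^{1/(2-\alpha-\beta)}>1$$
of their targets, then the graph has an HC. For rational data, an HC can be computed from the policy in polynomial time. No larger constant works for all $N$ (Theorem 4.5).

(iii) Let $\alpha,\beta$ be fixed and rational, and let $\kappa=(\alpha^{-1}-1)/(\beta^{-1}-1)$ be the ratio of the two interest rates. Consider feasible problems over stationary policies with nonnegative rewards and with discount factors in $[\alpha,\beta]$. All constraints can be met within the factor $\kappa^{N/2}$ in polynomial time, but not within $\kappa^{(N-N^\epsilon)/2}$ unless P = NP. For a nonnegative $\alpha$-discounted cost under exact $\beta$-discounted constraints, the corresponding factors are $\kappa^N$ and $\kappa^{N-N^\epsilon}$ (Theorems 3.3 and 5.1).

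We also show that Feinberg's equations, with two discount factors depending on $N$, cannot be solved in polynomial time within the additive error $N^{-\epsilon}$ unless P = NP (Theorem 5.2).

Later work on the discounted embedding has concentrated on the polytope defined by a single discount factor; see Ejov et al. (2009), Eshragh and Filar (2011), and Eshragh et al. (2020). We know of no earlier reduction of the number $2N-1$. The idea of recognizing an HC by the low variability of a return time is due to Borkar, Ejov and Filar (2004, 2009). They worked with doubly stochastic matrices and also established a gap between Hamiltonian and non-Hamiltonian graphs. Litvak and Ejov (2009) showed that HCs minimize the trace of the fundamental matrix over stochastic matrices.

The closest complexity result known to us is by Bahmani et al. (2026). They reduce 3-SAT to the exact threshold problem for stationary policies with two discount factors and no constraints. Thus NP-hardness with two discount factors is already known. Statement (iii) goes further for constrained problems by determining the exponential growth rate of the best achievable approximation factor.

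Our main tool, Lemma 3.1, compares two values of the generating function of a hitting time in terms of the length of a simple path. It is related to the theorem of Aldous and Shepp (1987), which bounds the variability of a hitting time in terms of the number of states. Its proof decomposes a flow and applies convexity to each piece. Pietzonka, Barato and Seifert (2016) used this device to bound current fluctuations. Our hardness results combine Lemma 3.1 with the theorem of Björklund, Husfeldt and Khanna (2004) on long directed cycles.

Section 2 contains the definitions. Section 3 compares discount factors in general MDPs and gives the approximation algorithms. Section 4 characterizes HCs. Section 5 gives a smaller mathematical program for the HCP and the hardness results.

**2. Constrained MDPs.** An MDP has states $I=\{1,\dots,N\}$ with $N\ge2$, finite nonempty action sets $A(i)$, and transition probabilities $p_{i,j}(a)$. A stationary policy $\phi$ chooses action $a$ in state $i$ with probability $\phi(a|i)$. It is deterministic if all these probabilities are 0 or 1. *All policies in this paper are stationary and may be randomized.*

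We write $P_i^\phi$ and $E_i^\phi$ for probabilities and expectations of the trajectory $i_0,a_0,i_1,\dots$ started at $i$. The initial state is 1. For a reward function $r$ and $z\in\,]0,1[$, let
$$W(\phi,z,r)=E_1^\phi\sum_{n=0}^\infty z^n r(i_n,a_n).$$
Discount factors $\beta_1,\dots,\beta_K$ and reward functions $r_{k,m}$ define the weighted criteria $W_m(\phi)=\sum_{k=1}^K W(\phi,\beta_k,r_{k,m})$. We use the feasibility form of problem P2 of Feinberg (2000).

**P2:** Find a stationary policy $\phi$ such that
$$R_m\le W_m(\phi)\le R'_m,\qquad m=1,\dots,M. \tag{2.1}$$

Either bound in (2.1) may be absent. An instance is *nonnegative* if all its rewards and bounds are nonnegative. For such an instance and $\Gamma\ge1$, a policy is *$\Gamma$-feasible* if $R_m/\Gamma\le W_m(\phi)\le\Gamma R'_m$ for all $m$.

Throughout, $0<\alpha<\beta<1$. We also consider a cost minimization problem. Feinberg and Shwartz (1999) studied its one-constraint version without the restriction to stationary policies.

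**P2C:** For a cost function $c\ge0$, minimize $W(\phi,\alpha,c)$ over stationary policies that satisfy (2.1), where (2.1) involves only the discount factor $\beta$.

In statements about running time, the data and the policies are rational and written in binary.

The occupation vector $x(z,\phi)$ has the coordinates
$$x_{i,a}(z,\phi)=\sum_{n=0}^\infty z^nP_1^\phi\{i_n=i,a_n=a\},$$
so that $W(\phi,z,r)=r\cdot x(z,\phi)$. Write $x_i=\sum_a x_{i,a}$. The occupation vectors form the polytope $X(z)$ given by
$$x_i-z\sum_{j\in I}\sum_{a\in A(j)}p_{j,i}(a)x_{j,a}=\mathbf 1\{i=1\},\quad i\in I,\qquad x\ge0. \tag{2.2}$$
Each $x\in X(z)$ is the occupation vector of any policy such that
$$\phi(a|i)=x_{i,a}/x_i\quad\text{whenever }x_i>0; \tag{2.3}$$
see Kallenberg (1983, Section 3.4). Hence a problem with one discount factor is a Linear Program (LP).

We shall use the constants
$$\theta=\frac{1-\beta}{1-\alpha},\qquad \kappa=\frac{\beta}{\alpha\theta},\qquad d=\ln\beta-\theta\ln\alpha. \tag{2.4}$$
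Here $0<\theta<1<\kappa$. Since $\beta=\theta\alpha+1-\theta>\alpha^\theta$, we have $d>0$. Also $\ln\Gamma^*=d/(1+\theta)$.

**3. Constrained Discounted MDPs: Comparison of Discount Factors.** Consider a Markov chain on $I$ with transition matrix $(P_{ij})$ and initial distribution $\mu$. Fix a state $t$, and let
$$\sigma=\min\{n\ge0: i_n=t\},\qquad g(z)=\sum_{n=0}^\infty z^nP\{\sigma=n\},\quad z\in\,]0,1].$$

**Lemma 3.1.** *Let $P\{\sigma<\infty\}>0$. There is a simple path $j_0,\dots,j_n=t$, where $n\ge0$, $\mu_{j_0}>0$, and all $P_{j_{k-1}j_k}>0$, such that*
$$g(\alpha)^{-1/\ell}-1\le\kappa\left(g(\beta)^{-1/\ell}-1\right)\quad\text{for all real }\ell>0\text{ with }\ell\ge n, \tag{3.1}$$
$$g(\beta)\le\kappa^n g(\alpha), \tag{3.2}$$
$$\ln g(\beta)-\theta\ln g(\alpha)\le nd. \tag{3.3}$$
*The path can be computed from $(P_{ij})$, $\mu$, and $\beta$ in polynomial time.*

**Proof.** Let $J$ be the set of states from which $t$ can be reached, including $t$, and let $J'=J\setminus\{t\}$. Let $u_i(z)$ be the function $g(z)$ for the chain started at $i$. It is positive for $i\in J$ and zero otherwise. We have $u_t(z)=1$, $g(z)=\sum_{i\in J}\mu_iu_i(z)$, and
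$$u_i(z)=z\sum_{j\in J}P_{ij}u_j(z),\qquad i\in J'. \tag{3.4}$$
For $i\in J'$ let $v_i=\sum_{k\ge0}\beta^kP\{i_k=i,\ \sigma>k\}$. The chain cannot enter $J$ from outside, so
$$v_j=\mu_j+\beta\sum_{i\in J'}v_iP_{ij},\qquad j\in J'. \tag{3.5}$$

We first construct the path. Define
$$y_{ij}=\frac{\beta v_iP_{ij}u_j(\beta)}{g(\beta)}\quad(i\in J',\ j\in J),\qquad m_i=\frac{\mu_iu_i(\beta)}{g(\beta)}\quad(i\in J).$$
Then $\sum_{i\in J}m_i=1$. Regard $y$ as a flow. By (3.4), the flow out of $i\in J'$ is $v_iu_i(\beta)/g(\beta)$. By (3.5), the flow into $i$ is $(v_i-\mu_i)u_i(\beta)/g(\beta)$. Thus each $i\in J'$ has net supply $m_i$, and the only possible sink is $t$.

By the flow decomposition theorem (Ahuja, Magnanti and Orlin 1993, Theorem 3.5), $y$ is a positive combination of at most $N^2+N$ simple cycles and simple paths ending at $t$. Loops count as cycles. The paths that start at $i\in J'$ have total weight $m_i$. If $m_t>0$, we add the path consisting of $t$ alone, with weight $m_t$.

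Choose a longest path in this decomposition and let $n$ be its number of arcs. Its initial probability and its transition probabilities are positive. Solving (3.4) at $z=\beta$, solving (3.5), and decomposing $y$ take polynomial time.

Now fix $z\in\,]0,1]$ and $\ell>0$ with $\ell\ge n$. Put $w_i=u_i(z)/u_i(\beta)$ for $i\in J$, and put $T=\sum_{i,j}y_{ij}$. The number $T$ does not depend on $z$. By (3.4), $\sum_jy_{ij}w_j/w_i=(\beta/z)\sum_jy_{ij}$ for each $i\in J'$. Therefore
$$\left(\frac\beta z-1\right)T=\sum_{i,j}y_{ij}\left(\frac{w_j}{w_i}-1\right). \tag{3.6}$$

We bound the right side on each piece of the decomposition. Along a cycle, the ratios $w_j/w_i$ have product 1. By the arithmetic-geometric mean inequality, the terms $w_j/w_i-1$ have a nonnegative sum. Along a path from $i$ to $t$ with $k\ge1$ arcs, the ratios have product $1/w_i$. The sum of the terms is then at least
$$k\left(w_i^{-1/k}-1\right)\ge\ell\left(w_i^{-1/\ell}-1\right),$$
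because $k\le\ell$ and $(b^s-1)/s$ is nondecreasing in $s>0$ for every $b>0$. For the path with no arcs, both the sum and the last bound are zero.

Since $w\mapsto w^{-1/\ell}$ is convex and $\sum_im_iw_i=g(z)/g(\beta)$, formula (3.6) gives
$$\left(\frac\beta z-1\right)\frac T\ell\ \ge\ \sum_{i\in J}m_iw_i^{-1/\ell}-1\ \ge\ \left(\frac{g(z)}{g(\beta)}\right)^{-1/\ell}-1.$$
Add this inequality for $z=\alpha$ to $\kappa-1$ times the same inequality for $z=1$. The left sides cancel, because $\beta/\alpha-1=(\kappa-1)(1-\beta)$. We obtain
$$g(\alpha)^{-1/\ell}+(\kappa-1)g(1)^{-1/\ell}\le\kappa g(\beta)^{-1/\ell}.$$
As $g(1)\le1$, this proves (3.1).

Inequality (3.1) implies $g(\alpha)^{-1/\ell}\le\kappa g(\beta)^{-1/\ell}$, that is, $g(\beta)\le\kappa^\ell g(\alpha)$. Multiplying (3.1) by $\beta/\kappa=\theta\alpha$ and using the weighted arithmetic-geometric mean inequality, we also get
$$\beta g(\beta)^{-1/\ell}\ \ge\ \theta\alpha g(\alpha)^{-1/\ell}+1-\theta\ \ge\ \left(\alpha g(\alpha)^{-1/\ell}\right)^\theta.$$
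Taking logarithms gives $\ln g(\beta)-\theta\ln g(\alpha)\le\ell d$. Letting $\ell\downarrow n$ proves (3.2) and (3.3). ■

We need one elementary bound. Let $f(z)=Ez^\tau$, where $\tau$ takes values in $\{1,2,\dots,\infty\}$ and $z^\infty=0$. Both $f(z)$ and $(1-f(z))/(1-z)=\sum_{n\ge0}z^nP\{\tau>n\}$ are nondecreasing on $]0,1[$. Hence
$$1\le\frac{1-f(\alpha)}{1-f(\beta)}\le\frac1\theta. \tag{3.7}$$

Define the increasing function $\omega(z)=z^{N-1}/(1-z)^N$. By (2.4),
$$\omega(\beta)/\omega(\alpha)=\kappa^{N-1}/\theta=(\alpha/\beta)\kappa^N. \tag{3.8}$$

**Lemma 3.2.** *For every stationary policy $\phi$ and all $0<\alpha<\beta<1$,*
$$x(\alpha,\phi)\le x(\beta,\phi)\le\frac{\omega(\beta)}{\omega(\alpha)}\,x(\alpha,\phi)$$
*coordinatewise.*

**Proof.** The first inequality follows from the definition. For the second, consider a state $t$. If $t$ cannot be reached from state 1, its coordinates vanish. Otherwise the strong Markov property gives
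$$x_{t,a}(z,\phi)=\phi(a|t)\,\frac{g(z)}{1-f(z)},$$
where $g$ is the generating function of the hitting time of $t$ from 1, and $f$ is that of the return time to $t$. Now apply (3.2) with $n\le N-1$, then (3.7) and (3.8). ■

**Theorem 3.3.** *Let $\alpha<\beta$ be fixed rational numbers in $]0,1[$.*

*(a) For every feasible nonnegative instance of* **P2** *whose discount factors lie in $[\alpha,\beta]$, a $\kappa^{N/2}$-feasible policy can be computed in polynomial time.*

*(b) For every feasible instance of* **P2C**, *a feasible policy whose cost is at most $\kappa^N$ times the minimum can be computed in polynomial time.*

**Proof.** (a) Let $\Gamma=\kappa^{N/2}$. We first find a rational $\gamma\in[\alpha,\beta]$ such that
$$\omega(\gamma)/\omega(\alpha)\le\Gamma,\qquad\omega(\beta)/\omega(\gamma)\le\Gamma. \tag{3.9}$$
By (3.8), this holds when $\ln\omega(\gamma)$ is within $\frac12\ln(\beta/\alpha)$ of the midpoint of $[\ln\omega(\alpha),\ln\omega(\beta)]$. The derivative of $\ln\omega$ on $[\alpha,\beta]$ is $O(N)$. Thus a uniform grid of $O(N)$ points contains a suitable $\gamma$. After squaring, (3.9) can be tested in rational arithmetic.

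Put $b_k=\omega(\beta_k)/\omega(\gamma)\in[1/\Gamma,\Gamma]$ and define the linear functions
$$\underline W_m(x)=\sum_k\min\{1,b_k\}\,r_{k,m}\cdot x,\qquad \overline W_m(x)=\sum_k\max\{1,b_k\}\,r_{k,m}\cdot x.$$
Apply Lemma 3.2 to $\gamma$ and each $\beta_k\ne\gamma$, taken in increasing order. For every policy $\phi$ and $x=x(\gamma,\phi)$ we get
$$\underline W_m(x)\le W_m(\phi)\le\overline W_m(x)\le\Gamma\,\underline W_m(x). \tag{3.10}$$
Therefore the LP
$$x\in X(\gamma),\qquad \underline W_m(x)\le R'_m,\qquad \overline W_m(x)\ge R_m,\qquad m=1,\dots,M,$$
is feasible. By (3.10), the policy obtained from any of its solutions by (2.3) is $\Gamma$-feasible.

(b) Let $\phi$ minimize $W(\phi,\beta,c)$ subject to the constraints. This problem is an LP. For any feasible $\phi'$, Lemma 3.2 gives
$$W(\phi,\alpha,c)\le W(\phi,\beta,c)\le W(\phi',\beta,c)\le\kappa^NW(\phi',\alpha,c).\qquad■$$

**4. Deterministic MDPs with Two Discount Factors and HCs.** Consider a directed graph on $I$ in which every vertex has an outgoing arc. Loops are allowed. In the corresponding Deterministic MDP (DMDP), $A(i)$ is the set of successors of $i$, and action $j$ moves the process to $j$. We call a policy *Hamiltonian* if it is deterministic and its arcs form an HC. For stationary policies this agrees with the definition in Feinberg (2000), by the equivalence of (i) and (ii) in Theorem 4.3 of that paper.

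Let $r(i,j)=\mathbf 1\{i=1\}$ and $r'(i,j)=\mathbf 1\{j=1\}$. The discounted numbers of visits and of returns to vertex 1 are
$$W_\phi(z)=W(\phi,z,r),\qquad V_\phi(z)=W_\phi(z)-1=zW(\phi,z,r').$$
Let $\tau=\min\{n\ge1:i_n=1\}$ and $f(z)=E_1^\phi z^\tau$. By the strong Markov property,
$$W_\phi(z)=\frac1{1-f(z)},\qquad V_\phi(z)=\frac{f(z)}{1-f(z)}. \tag{4.1}$$
A Hamiltonian policy has $V_\phi(z)=H(z)$, where $H(z)=z^N/(1-z^N)$. We study the following nonnegative instance of **P2**.

**P2H:** Find a stationary policy $\phi$ such that $V_\phi(\alpha)\le H(\alpha)$ and $V_\phi(\beta)\ge H(\beta)$.

In this section, $\Gamma$-feasibility refers to **P2H**. Since $f=V_\phi/(1+V_\phi)$ and $z^N=H(z)/(1+H(z))$, a $\Gamma$-feasible policy satisfies
$$f(\alpha)\le\Gamma\alpha^N,\qquad f(\beta)\ge\beta^N/\Gamma, \tag{4.2}$$
and both inequalities are strict when $\Gamma>1$.

The next lemma is a quantitative version of Lemma 4.2 in Feinberg (2000).

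**Lemma 4.1.** *If $\eta=P_1^\phi\{\tau\ne N\}<1/2$, then there is an HC that the process follows during its first $N$ steps with probability at least $1-2\eta$. If $\eta=0$, then $\phi$ is Hamiltonian.*

**Proof.** Let $\sigma=\min\{n\ge0:i_n=1\}$ and
$$S_n=\{i\in I: P_i^\phi\{\sigma=N-n\}>1/2\},\qquad n=1,\dots,N.$$
These sets are disjoint, and $S_N=\{1\}$. Consider the disjoint events
$$B_n=\{i_1\in S_1,\dots,i_{n-1}\in S_{n-1},\ i_n\notin S_n\},\qquad n=1,\dots,N.$$
On $B_n$ we have $\tau\ge n$ and $i_n\notin S_n$. By the Markov property, $P_1^\phi(B_n\cap\{\tau\ne N\})\ge\frac12P_1^\phi(B_n)$. Summing over $n$, we obtain
$$P_1^\phi\{i_1\in S_1,\dots,i_N\in S_N\}\ge1-2\eta>0.$$
Thus $S_1,\dots,S_N$ are $N$ disjoint nonempty subsets of $I$. Each of them consists of one vertex, and these vertices form an HC in the given order. If $\eta=0$, each arc of this HC is chosen with probability 1. ■

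Let $\rho=\ln\alpha/\ln\beta>1$, so that $\alpha=\beta^\rho$.

**Lemma 4.2.** *There is a constant $C$, depending only on $\alpha$ and $\beta$, such that $P_1^\phi\{\tau\ne N\}\le C(\Gamma-1)$ for every $\Gamma$-feasible policy $\phi$.*

**Proof.** The function $\psi(s)=s^\rho-1-\rho(s-1)$ vanishes at 1, strictly decreases on $[0,1]$, and strictly increases on $[1,\infty[$. Let $Z=\beta^{\tau-N}$. Then $\psi(Z)\ge0$, and on $\{\tau\ne N\}$ we have
$$\psi(Z)\ge\psi_0:=\min\{\psi(\beta),\psi(1/\beta)\}>0.$$
By (4.2),
$$E_1^\phi\psi(Z)=\left(\frac{f(\alpha)}{\alpha^N}-1\right)+\rho\left(1-\frac{f(\beta)}{\beta^N}\right)\le(1+\rho)(\Gamma-1).$$
Take $C=(1+\rho)/\psi_0$. ■

**Theorem 4.3.** *Let $0<\alpha<\beta<1$ and*
$$\lambda=\frac{\beta^N(1-\alpha^N)^2}{\rho\,\alpha^N(1-\beta^N)^2}.$$
*For a stationary policy $\phi$ in a DMDP, conditions (i)–(iv) are equivalent:*

*(i) $\phi$ is Hamiltonian;*

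*(ii) $W_\phi(\alpha)=(1-\alpha^N)^{-1}$ and $W_\phi(\beta)=(1-\beta^N)^{-1}$;*

*(iii) $W_\phi(\alpha)\le(1-\alpha^N)^{-1}$ and $W_\phi(\beta)\ge(1-\beta^N)^{-1}$;*

*(iv) $W_\phi(\beta)-\lambda W_\phi(\alpha)\ge(1-\beta^N)^{-1}-\lambda(1-\alpha^N)^{-1}$.*

**Proof.** The implications (i)⇒(ii)⇒(iii)⇒(iv) are immediate. Condition (iii) says that $\phi$ is 1-feasible, so Lemmas 4.2 and 4.1 give (iii)⇒(i).

It remains to prove (iv)⇒(ii). Write $f(\beta)=\beta^{s_0}$ with $s_0\in[1,\infty]$. Jensen's inequality gives $f(\alpha)=E_1^\phi(\beta^\tau)^\rho\ge\alpha^{s_0}$. By (4.1),
$$W_\phi(\beta)-\lambda W_\phi(\alpha)\le F(s_0),\qquad\text{where }F(s)=\frac1{1-\beta^s}-\frac\lambda{1-\alpha^s}. \tag{4.3}$$
Put $\alpha=e^{-2\xi}$ and $\beta=e^{-2\zeta}$, so that $\xi>\zeta>0$. Then
$$F'(s)=\frac{\xi\,(\lambda-\Lambda(s))}{2\sinh^2(\xi s)},\qquad \Lambda(s)=\frac{\zeta\sinh^2(\xi s)}{\xi\sinh^2(\zeta s)},$$
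and $\Lambda(N)=\lambda$. The function $x\coth x$ strictly increases for $x>0$. Hence
$$(\ln\Lambda)'(s)=2\xi\coth(\xi s)-2\zeta\coth(\zeta s)>0.$$
It follows that $F$ attains its maximum on $[1,\infty]$ only at $N$. Thus (iv) forces $s_0=N$ and equality in (4.3), which is (ii). ■

By (iv), the HCP is a special case of maximizing one weighted discounted criterion over stationary policies, without constraints. If $\beta$ is rational and $\alpha=\beta^2$, then the weight $\lambda=(1+\beta^N)^2/(2\beta^N)$ is rational.

The following policies show that our bounds are sharp. Take a simple cycle of length $L\ge2$ through vertex 1, with a loop at each of its other vertices. For $q\in\,]0,1]$, the *$q$-lazy policy* leaves vertex 1 along the cycle. At each other vertex of the cycle it advances with probability $q$ and takes the loop otherwise. Its return time is 1 plus a sum of $L-1$ independent geometric variables, so
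$$f(z)=z\left(1+\frac{z^{-1}-1}q\right)^{-(L-1)}. \tag{4.4}$$

For example, let $N\ge3$ and $L=2$, and give the remaining vertices only loops. This graph has no HC. As $q$ varies, $f(\beta)$ takes every value in $]0,\beta^2]$, including $\beta^N$. So one discount factor cannot replace two in (ii).

Additional reward functions do not help. If a graph has two HCs, the midpoint of their occupation vectors belongs to a non-Hamiltonian policy. That policy satisfies every constraint (2.1) with this one discount factor that both HCs satisfy.

We now turn to policies that satisfy the two conditions only approximately.

**Lemma 4.4.** *Let $V_\phi(\beta)>0$. Then the graph has a simple cycle through vertex 1 whose length $L$ satisfies*
$$V_\phi(\beta)\le\kappa^LV_\phi(\alpha), \tag{4.5}$$
$$\ln f(\beta)-\theta\ln f(\alpha)\le Ld. \tag{4.6}$$
*Moreover, the inequality in (3.1) holds for $g(z)=f(z)/z$ and all $\ell>0$ with $\ell\ge L-1$. The cycle can be computed from $\phi$ and $\beta$ in polynomial time.*

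**Proof.** Apply Lemma 3.1 with $P_{ij}=\phi(j|i)$, $\mu_j=\phi(j|1)$, and $t=1$. Then $f(z)=zg(z)$. The arc $(1,j_0)$ followed by the path $j_0,\dots,j_n$ is a simple cycle of length $L=n+1$. By (4.1), (3.2), and (3.7),
$$\frac{V_\phi(\beta)}{V_\phi(\alpha)}\le\frac\beta\alpha\cdot\kappa^{L-1}\cdot\frac1\theta=\kappa^L.$$
Adding $d$ to both sides of (3.3) gives (4.6). ■

By (4.4), every lazy policy attains equality in (3.1) with $\ell=L-1$.

**Theorem 4.5.** *Let $0<\alpha<\beta<1$.*

*(a) If a policy is $\Gamma$-feasible with $\Gamma>1$, then the cycle of Lemma 4.4 has length*
$$L>N-\frac{\ln\Gamma}{\ln\Gamma^*}.$$
*In particular, a graph has an HC if and only if it has a $\Gamma^*$-feasible policy. For rational data, an HC can be computed from any such policy in polynomial time.*

*(b) If $\Gamma>\Gamma^*$, then for all sufficiently large $N$ there is a graph with $N$ vertices that has a $\Gamma$-feasible policy and no HC.*

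*(c) Let $C$ be the constant of Lemma 4.2. If a policy is $\Gamma$-feasible and $2C(\Gamma-1)<1$, then the process follows one particular HC during its first $N$ steps with probability at least $1-2C(\Gamma-1)$.*

**Proof.** (a) By (4.6) and the strict form of (4.2),
$$Ld>Nd-(1+\theta)\ln\Gamma.$$
Divide by $d=(1+\theta)\ln\Gamma^*$. For $\Gamma=\Gamma^*$ we get $L>N-1$, so the cycle is an HC. Conversely, a Hamiltonian policy is $\Gamma^*$-feasible.

(b) Take a cycle on the vertices $1,\dots,N-1$ and add loops at $2,\dots,N$. This graph has no HC. Let
$$h=\frac{\ln\Gamma^*-\ln\beta}{1-\beta}>0,\qquad q=\frac{N-2}{N-2+h}.$$
For the $q$-lazy policy $\phi$, formula (4.4) becomes
$$f(z)=z^{N-1}\left(1+\frac{h(1-z)}{N-2}\right)^{-(N-2)}.$$
As $N\to\infty$, both $f(z)$ and $z^N$ tend to zero, and therefore
$$\ln\frac{V_\phi(z)}{H(z)}\ \longrightarrow\ -\ln z-h(1-z).$$
At $z=\beta$ the limit is $-\ln\Gamma^*$. At $z=\alpha$ it is $(d-\ln\Gamma^*)/\theta=\ln\Gamma^*$. Hence $\phi$ is $\Gamma$-feasible for all large $N$.

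(c) This follows from Lemmas 4.1 and 4.2. ■

For $\alpha=1/4$ and $\beta=1/2$ we have $\theta=2/3$, $\kappa=3$, and $\Gamma^*=2^{1/5}$.

**5. The HCP and Hardness of Approximation.** Lemma 3.2 in Feinberg (2000) states that $x\in X(\alpha)$ and $y\in X(\beta)$ are occupation vectors of one stationary policy if and only if $x_{i,a}y_i=y_{i,a}x_i$ for all $i$ and $a$. For a DMDP, consider the system
$$x\in X(\alpha),\qquad y\in X(\beta),\qquad x_1=(1-\alpha^N)^{-1},\qquad y_1=(1-\beta^N)^{-1}, \tag{5.1}$$
$$x_{i,j}y_i=y_{i,j}x_i,\qquad i\in I,\ j\in A(i). \tag{5.2}$$
By that lemma and our Theorem 4.3, the solutions of (5.1, 5.2) correspond one-to-one to the HCs. The arcs with $x_{i,j}>0$ form the cycle. This system has two variables per arc, whereas system (5.6–5.9) in Feinberg (2000) has $2N-1$.

To show that Theorem 3.3 is nearly optimal, we use the following result of Björklund, Husfeldt and Khanna (2004).

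**Long cycle theorem.** *Let $\epsilon\in\,]0,1[$. Unless* P = NP, *no polynomial algorithm finds a simple cycle of length at least $N^\epsilon$ in every Hamiltonian directed graph with $N$ vertices. Under the Exponential Time Hypothesis (3-SAT has no subexponential algorithm), no polynomial algorithm finds a simple cycle of length $\Omega((\ln N)^{1+\epsilon})$ in every such graph.*

**Theorem 5.1.** *Fix rational $0<\alpha<\beta<1$ and $\epsilon\in\,]0,1[$. Unless* P = NP, *no polynomial algorithm performs either of the following tasks:*

*(a) find a $\kappa^{(N-N^\epsilon)/2}$-feasible policy for every feasible nonnegative instance of* **P2** *with discount factors $\alpha,\beta$ and two constraints;*

*(b) find a feasible policy whose cost is at most $\kappa^{N-N^\epsilon}$ times the minimum for every feasible instance of* **P2C** *with one constraint.*

*Both statements hold even for DMDPs in which every reward and cost function equals $r'$. Under the Exponential Time Hypothesis they hold with $(\ln N)^{1+\epsilon}$ in place of $N^\epsilon$.*

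**Proof.** Let $h$ denote $N^\epsilon$ or $(\ln N)^{1+\epsilon}$, as appropriate. Given a Hamiltonian directed graph $G$, add loops at the vertices $2,\dots,N$. Let $q=(1-\beta)/N$, and let $\phi^*$ be the $q$-lazy policy on some HC. Put
$$R'=W(\phi^*,\alpha,r'),\qquad R=W(\phi^*,\beta,r').$$
By (4.1) and (4.4), these positive rational numbers depend only on $N$, $\alpha$, and $\beta$. They can be computed in polynomial time without knowing the HC.

Let $b=\beta^{-1}-1$. Then $\alpha^{-1}-1=\kappa b$ and $q/b=\beta/N$. By (4.4) and the first inequality in (3.7),
$$\frac{V_{\phi^*}(\beta)}{V_{\phi^*}(\alpha)}\ge\left(\frac{q+\kappa b}{q+b}\right)^{N-1}\ge\frac{\kappa^{N-1}}{(1+\beta/N)^{N-1}}\ge\frac{\kappa^{N-1}}e. \tag{5.3}$$

For task (a), use the constraints $W(\phi,\alpha,r')\le R'$ and $W(\phi,\beta,r')\ge R$. For task (b), minimize $W(\phi,\alpha,r')$ subject to $W(\phi,\beta,r')\ge R$. The policy $\phi^*$ is feasible in both cases, and the minimum in (b) is at most $R'$. An algorithm for either task therefore returns a policy $\phi$ such that $V_\phi(\beta)>0$ and
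$$\frac{V_\phi(\beta)}{V_\phi(\alpha)}\ge\kappa^{-(N-h)}\,\frac{V_{\phi^*}(\beta)}{V_{\phi^*}(\alpha)}\ge\frac{\kappa^{h-1}}e.$$

By (4.5), we can compute from $\phi$ a simple cycle of length
$$L\ge h-1-1/\ln\kappa.$$
For large $N$ we have $L\ge h/2\ge2$. The cycle then contains no loop, so it lies in $G$. When $h=N^\epsilon$, its length is at least $N^{\epsilon/2}$ for large $N$. Graphs of bounded size can be handled by enumeration. For both choices of $h$ this contradicts the long cycle theorem. ■

For fixed discount factors, the numbers $R$ and $R'$ above are at most exponentially small in $N$. The last theorem shows that approximation remains hard when the targets lie between 1 and 2 and the error is additive.

**Theorem 5.2.** *Let $N\ge3$, $\alpha=(N-1)/(N+1)$, and $\beta=(N-1)/N$.*

*(a) Let $\phi$ be $\Gamma$-feasible for* **P2H**, *let $L$ be the length of the cycle of Lemma 4.4, and let $\ell=\max\{L-1,1\}$. Then*
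$$\frac1\ell\le\frac1{N-1}+23\ln\Gamma.$$

*(b) Let $\epsilon\in\,]0,1[$. Unless* P = NP, *no polynomial algorithm finds, for every Hamiltonian directed graph, a stationary policy such that*
$$\left|W_\phi(z)-(1-z^N)^{-1}\right|\le N^{-\epsilon},\qquad z=\alpha,\beta. \tag{5.4}$$

**Proof.** (a) Here $\kappa=2$. Put $\nu=N-1$ and $s_0=\nu/\ell\in[1,\nu]$. By (4.2), the function $g(z)=f(z)/z$ satisfies $g(\alpha)\le\Gamma\alpha^\nu$ and $g(\beta)\ge\beta^\nu/\Gamma$. Hence (3.1) gives
$$\Gamma^{-1/\ell}(\alpha^{-s_0}+1)\le g(\alpha)^{-1/\ell}+1\le2g(\beta)^{-1/\ell}\le2\Gamma^{1/\ell}\beta^{-s_0}.$$
In terms of $U(s)=\ln\left[\beta^s(\alpha^{-s}+1)/2\right]$, this implies
$$U(s_0)\le(2s_0/\nu)\ln\Gamma. \tag{5.5}$$

We have $U(0)=U(1)=0$. The number $\xi=\frac12\ln(1/\alpha)$ lies in $[1/N,1/\nu]$. Thus, for $s\in[0,\nu]$,
$$U''(s)=\frac{\xi^2}{\cosh^2(\xi s)}\ge\frac1{N^2\cosh^2 1}\ge\frac2{5N^2}.$$
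The function $U(s)-s(s-1)/(5N^2)$ is therefore convex on $[0,\nu]$. It vanishes at 0 and 1, so it is nonnegative on $[1,\nu]$. Together with (5.5), this yields
$$\frac1\ell-\frac1\nu=\frac{s_0-1}\nu\le\frac{10N^2}{\nu^2}\ln\Gamma\le23\ln\Gamma.$$

(b) We have $H(\beta)\ge H(\alpha)\ge\alpha^N$, and $\alpha^N\to e^{-2}$. For large $N$, a policy that satisfies (5.4) is therefore $\Gamma$-feasible with $\ln\Gamma=O(N^{-\epsilon})$. By (a), Lemma 4.4 computes from it a simple cycle of length at least $N^{\epsilon/2}$ for all large $N$. This contradicts the long cycle theorem. ■

**References**

Ahuja, R.K., Magnanti, T.L. and Orlin, J.B. (1993). *Network Flows: Theory, Algorithms, and Applications.* Prentice-Hall, NJ.

Aldous, D. and Shepp, L. (1987). The Least Variable Phase Type Distribution is Erlang. *Comm. Statist. Stochastic Models* **3** 467–473.

Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S. and Trivedi, A. (2026). Social Welfare under Heterogeneous Time Preferences. arXiv:2605.12251.

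Björklund, A., Husfeldt, T. and Khanna, S. (2004). Approximating Longest Directed Paths and Cycles. In *Automata, Languages and Programming*, Lecture Notes in Computer Science **3142**, 222–233. Preliminary version: ECCC Report TR03-032.

Borkar, V.S., Ejov, V. and Filar, J.A. (2004). Directed Graphs, Hamiltonicity and Doubly Stochastic Matrices. *Random Structures Algorithms* **25** 376–395.

Borkar, V.S., Ejov, V. and Filar, J.A. (2009). On the Hamiltonicity Gap and Doubly Stochastic Matrices. *Random Structures Algorithms* **34** 502–519.

Ejov, V., Filar, J.A., Haythorpe, M. and Nguyen, G.T. (2009). Refined MDP-Based Branch-and-Fix Algorithm for the Hamiltonian Cycle Problem. *Math. Oper. Res.* **34** 758–768.

Eshragh, A. and Filar, J.A. (2011). Hamiltonian Cycles, Random Walks, and Discounted Occupational Measures. *Math. Oper. Res.* **36** 258–270.

Eshragh, A., Filar, J.A., Kalinowski, T. and Mohammadian, S. (2020). Hamiltonian Cycles and Subsets of Discounted Occupational Measures. *Math. Oper. Res.* **45**(2). arXiv:1805.04725.

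Feinberg, E.A. (2000). Constrained Discounted Markov Decision Processes and Hamiltonian Cycles. *Math. Oper. Res.* **25** 130–140.

Feinberg, E.A. and Shwartz, A. (1999). Constrained Dynamic Programming with Two Discount Factors: Applications and an Algorithm. *IEEE Trans. Automatic Control* **44** 628–631.

Filar, J.A. and Krass, D. (1994). Hamiltonian Cycles and Markov Chains. *Math. Oper. Res.* **19** 223–237.

Kallenberg, L.C.M. (1983). *Linear Programming and Finite Markovian Control Problems.* Math Centre Tracts 148, Mathematisch Centrum, Amsterdam.

Litvak, N. and Ejov, V. (2009). Markov Chains and Optimality of the Hamiltonian Cycle. *Math. Oper. Res.* **34** 71–82.

Pietzonka, P., Barato, A.C. and Seifert, U. (2016). Affinity- and Topology-Dependent Bound on Current Fluctuations. *J. Phys. A* **49** 34LT01. arXiv:1605.07542.
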